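# Positive and Negative Algebraic Markov Decision Processes at an Infinite Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We extend the theory of algebraic Markov decision processes (AMDPs) of Perny, Spanjaard and Weng from a finite to an infinite horizon. We treat positive and negative processes, with no topology, discounting or continuity. On any reward scale, the limit of the algebraic Jacobi algorithm describes exactly what infinite policies can secure. Our main result concerns positive processes on a totally ordered scale with commutative products. Stationary policies may then fail, but a bounded number of stationary phases always suffices. The bound is very large, but depends only on the numbers of decision states and actions. The result becomes false if either the total order or commutativity is dropped. Under the same assumptions, the infinite-horizon problem reduces to a bounded number of single-rule evaluations. For totally ordered processes in which no action lowers the terminal reward, we also give a necessary and sufficient condition on the algebra for stationary policies to be optimal.

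## 1 Introduction

Many models of planning under uncertainty share the Bellman recursion, although they measure rewards and uncertainty differently. Algebraic MDPs [Perny et al., 2005] account for this fact. Rewards lie in one semiring, plausibilities lie in another, and five compatibility conditions ensure that a Jacobi algorithm finds the non-dominated policy values at any finite horizon. Perny et al. conjecture an extension to the infinite horizon, given a suitable topology. Three obstacles stand in the way:

• *Limits need not exist in the scale.* On lexicographic or order-of-magnitude scales, a bounded increasing sequence may have no supremum.

• *Bellman equations may have many solutions.* Undiscounted and qualitative updates are not contractions, and solving the equation does not identify the value.

• *Stationary policies need not suffice.* This can happen even when the scale is totally ordered, all rewards are gains, and the Jacobi algorithm stops after a few steps.

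The classical theory of positive and negative models [Blackwell, 1967; Strauch, 1966; Puterman, 1994] deals with real rewards and probabilities. Infinite-horizon results are also known for particular qualitative models [Bonet and Pearl, 2002; Drougard et al., 2013] and for discounted multicriteria MDPs [Feinstein et al., 2026].

Among general frameworks, [Brede and Botta, 2021] work at a finite horizon, and [Rosas et al., 2026] derive an optimality equation assuming that the optimum is attained. [Sargent and Stachurski, 2023] use order-stable policy operators, each of which has a unique fixed point. [Baldan et al., 2023] treat non-expansive maps over complete MV-chains. Polynomial systems over commutative idempotent semirings can be solved with a bounded number of star operations [Hopkins and Kozen, 1999; Esparza et al., 2010], but these systems lack the separate expectation operators of an AMDP. Finally, strategies that switch once between two stationary strategies appear in games with integer weights [Brihaye et al., 2017]. We know of no earlier bound on the number of switches that holds for general rewards and plausibilities.

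Under the conditions of Perny et al., we prove the following.

1. In positive and negative AMDPs, the Jacobi algorithm is exact in the limit, even for partial orders. Totally ordered negative AMDPs have an optimal stationary policy. These two facts adapt classical arguments.
2. In a positive, totally ordered, commutative AMDP, a single list of $L$ decision rules, each played long enough, secures everything that any policy can secure. The number $L$ depends only on the numbers of decision states and actions (Theorem 1).
3. For totally ordered AMDPs in which no action lowers the terminal reward, a condition on functions of one variable characterizes the algebras where one decision rule always suffices (Theorem 2).

Section 2 shows by example why several phases are needed. Section 3 sets up the framework and treats limits. Section 4 proves the two theorems. Section 5 gives smaller bounds for particular models and shows that the assumptions matter.

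## 2 Stationary Phases in MDPs

A *decision rule* selects an action in each state, and a *policy* is a sequence of decision rules. A *phase* is a run of consecutive steps that use the same rule. A stationary policy has a single phase.

**Example 1** *Order $\mathbb Z^m$ lexicographically, with unit vectors $e_1>\dots>e_m$. Put $c_j=e_1+\dots+e_j$ and $c_0=e_{m+1}=0$. Rewards are added, and a policy is judged by its worst outcome. There is one state $s$ with a choice, and its terminal reward is $0$. Action $j\in\{1,\dots,m\}$ earns $e_j$. The process then either stays in $s$ or moves to an absorbing state with terminal reward $c_{j-1}$. Thus action $j$ updates the value of $s$ by*
$$h_j(y)=e_j+\min(y,c_{j-1}).$$

We have $h_j\le c_j$ and $h_j(c_{j-1})=c_j$. The optimal value is therefore $c_m$ at every horizon $t\ge m$. It is obtained by playing $m,m-1,\dots,2$ and then $1$ forever.

Now suppose that a policy never uses action $j$. Actions $i<j$ return at most $c_{j-1}$, and actions $i>j$ add at most $e_{j+1}$. The $t$-step value is at most $c_{j-1}+te_{j+1}<c_j$. So every optimal policy has at least $m$ phases.

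The next example shows that some restriction on the rewards is needed, whatever topology is chosen.

**Example 2** *In a deterministic MDP with real rewards, one may wait in $s$ at no cost. Alternatively, one may earn $1$, pay $2$ at the next step, and be absorbed. The optimal value is $1$ at every horizon $t\ge1$. Yet the $t$-step value of any fixed infinite policy is eventually $0$ or $-1$.*

## 3 Positive and Negative AMDPs

We use the structure of [Perny et al., 2005]. Rewards lie in a semiring $(V,\oplus,\otimes,\mathbf 0_V,\mathbf 1_V)$ with idempotent $\oplus$. We write $x\le y$ when $x\oplus y=y$, and compare vectors componentwise. Plausibilities lie in a semiring $(P,\oplus_P,\otimes_P,\mathbf 0_P,\mathbf 1_P)$. A finite nonempty family $(p_i)$ is *normalized* if its $\oplus_P$-sum is $\mathbf 1_P$.

Expectations are built from an associative and commutative operation $\boxplus$ on $V$ and a map $\boxtimes:P\times V\to V$ with $\mathbf 1_P\boxtimes x=x$. The following conditions are assumed throughout:

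($C_1$) $p\boxtimes(x\oplus y)=(p\boxtimes x)\oplus(p\boxtimes y)$

($C_2$) $x\boxplus(y\oplus z)=(x\boxplus y)\oplus(x\boxplus z)$

($C_3$) $p\boxtimes(q\boxtimes x)=(p\otimes_Pq)\boxtimes x$

($C_4$) $\sum^{\boxplus}_ip_i\boxtimes(x\otimes y_i)=x\otimes\sum^{\boxplus}_ip_i\boxtimes y_i$

($C_5$) $p\boxtimes(x\boxplus y)=(p\boxtimes x)\boxplus(p\boxtimes y)$

We require ($C_4$) only for normalized families, which is the form in which standard MDPs satisfy it. The structure is *commutative* if $\otimes$ and $\otimes_P$ are.

An AMDP has $n$ states, each with at least one and at most $m$ actions. A *decision state* is a state with several actions, and $\nu$ is the number of decision states. An action $a$ in state $s$ has a reward $R(s,a)$ and a list of successors $s_i$ with normalized plausibilities $p_i$. Its update function is
$$g_s^a(x)=R(s,a)\otimes\sum\nolimits^{\boxplus}_ip_i\boxtimes x_{s_i},\qquad x\in V^n .$$
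A state is *absorbing* if its only action has reward $\mathbf 1_V$ and leads surely to itself. Its update is then $x\mapsto x_s$.

Let $\Delta$ be the set of decision rules, and put $f_\delta(x)_s=g_s^{\delta(s)}(x)$. We fix a vector $b\in V^n$ of terminal rewards. The $t$-step value of a policy $\pi=(\delta_1,\delta_2,\dots)$ is
$$v_t^\pi=f_{\delta_1}\circ\dots\circ f_{\delta_t}(b).$$

Perny et al. take $b=(\mathbf 1_V,\dots,\mathbf 1_V)$. They show that $v_t^\pi$ is then the generalized expectation of the accumulated reward. They also show that step $t$ of the Jacobi algorithm returns the set $\mathcal V_t$ of maximal elements among the finitely many vectors $v_t^\pi$. The latter fact uses only the monotonicity of the $f_\delta$, so it holds for any $b$. When $V$ is totally ordered, $\mathcal V_t$ consists of the single vector
$$x^t=F^t(b),\qquad\text{where } F(x)_s=\max_a g_s^a(x).$$

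Call *form* any function
$$\varphi(x)=\sum\nolimits^{\boxplus}_ip_i\boxtimes(r_i\otimes x_{s_i})$$
with $(p_i)$ normalized and $r_i\in V$. Projections are forms, and so are the $g_s^a$ by ($C_4$).

**Proposition 1** *Forms are non-decreasing. Substituting forms for the variables of a form gives a form.*

**Proof.** The operations $p\boxtimes\cdot$, $\boxplus$ and $r\otimes\cdot$ distribute over $\oplus$, so they preserve the order. For normalized $(q_j)$, conditions ($C_4$), ($C_5$) and ($C_3$) give
$$p\boxtimes\Big(r\otimes\sum\nolimits^{\boxplus}_jq_j\boxtimes y_j\Big)=\sum\nolimits^{\boxplus}_j(p\otimes_Pq_j)\boxtimes(r\otimes y_j).\tag{1}$$
Apply (1) to each term of the outer form. The resulting weights are normalized by distributivity in $P$. ■

We compare infinite policies using the order alone.

**Definition 1** *A policy $\pi$ secures $z\in V^n$ if $z\le v_t^\pi$ for all large $t$. It is optimal if it secures every vector that some policy secures.*

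**Definition 2** *An AMDP is negative if $f_\delta(b)\le b$ for all $\delta$. It is positive if $b\le f_\delta(b)$ for some $\delta$, and increasing if $b\le f_\delta(b)$ for all $\delta$.*

For standard MDPs with $b=0$, the first two notions are the sign conditions of the negative and positive models in [Puterman, 1994]. A positive AMDP may contain both gains and costs. In fact, any AMDP becomes positive if the agent may stop in each state $s$ and collect $b_s$.

**Proposition 2** *In a positive or negative AMDP, some policy secures $z$ if and only if, for all large $t$, some element of $\mathcal V_t$ dominates $z$.*

**Proof.** Necessity holds because each $v_t^\pi$ lies below an element of $\mathcal V_t$.

For sufficiency in the positive case, take a finite policy of value at least $z$. Continue it forever with a rule $\delta$ such that $b\le f_\delta(b)$. Since $b\le f_\delta^k(b)$ for all $k$, this policy secures $z$.

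In the negative case, $v_{t+1}^\pi\le v_t^\pi$. The finite policies of value at least $z$ are therefore closed under taking prefixes. They form an infinite, finitely branching tree. By König's lemma it has an infinite branch, and this branch secures $z$. ■

**Proposition 3** *A negative AMDP with $V$ totally ordered has an optimal stationary policy.*

**Proof.** The sequence $(x^t)$ is non-increasing, so every secured vector lies below all its terms. Some rule $\delta$ satisfies $f_\delta(x^t)=x^{t+1}$ for infinitely many $t$. If $f_\delta^k(b)\ge x^t$, choose such an index $t'\ge t$. Then $f_\delta^{k+1}(b)\ge f_\delta(x^{t'})=x^{t'+1}$. By induction, every $f_\delta^k(b)$ dominates some $x^t$, and hence every secured vector. ■

## 4 Policies with Few Phases for AMDPs

By Example 1, Proposition 3 has no counterpart for positive AMDPs. We now show what replaces it. Until Theorem 2, we assume that $V$ is totally ordered and that the structure is commutative.

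A *loop* is a function of one variable of the type
$$h(y)=\sum\nolimits^{\boxplus}_{i\in I}p_i\boxtimes(r_i\otimes y)\ \boxplus\ \sum\nolimits^{\boxplus}_{j\in J}p_j\boxtimes c_j .$$
Here $I$ and $J$ are disjoint, the whole family of weights is normalized, and an empty sum is omitted. Fixing all variables of a form except one gives a loop. Loops are non-decreasing, and by (1) they are closed under composition.

**Proposition 4** *For any two loops $h$ and $h'$, either $h\circ h'\le h'\circ h$ on all of $V$, or $h'\circ h\le h\circ h'$ on all of $V$.*

**Proof.** Expand both compositions with (1). In $h(h'(y))$, the terms that contain $y$ are
$$\Lambda(y)=\sum\nolimits^{\boxplus}_{(i,i')\in I\times I'}(p_i\otimes_Pp'_{i'})\boxtimes(r_i\otimes r'_{i'}\otimes y).$$
By commutativity, $h'(h(y))$ has the same terms in $y$. If $J=J'=\emptyset$, the two compositions are equal. Otherwise both have constant terms, so
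$$h(h'(y))=\Lambda(y)\boxplus c,\qquad h'(h(y))=\Lambda(y)\boxplus c',$$
where $\Lambda$ may be absent from both. The constants $c$ and $c'$ are comparable, and $\boxplus$ is monotone. ■

This permits an interchange argument of the kind used in scheduling [Smith, 1956] and for composing real affine maps [Kawase et al., 2018].

**Proposition 5** *Any composition of loops from a set $\mathcal H$ is dominated on all of $V$ by a composition $h_q^{k_q}\circ\dots\circ h_1^{k_1}$ in which $h_1,\dots,h_q\in\mathcal H$ are distinct.*

**Proof.** Among the dominating words over $\mathcal H$, take one with the fewest blocks of equal letters. Suppose that a letter $h$ has two blocks, so that the word contains $h^i\circ u\circ h^j$, where $u$ is a loop. If $h\circ u\le u\circ h$, repeated interchange gives $h^i\circ u\circ h^j\le u\circ h^{i+j}$. Otherwise Proposition 4 gives $h^i\circ u\circ h^j\le h^{i+j}\circ u$. In both cases the number of blocks decreases, a contradiction. ■

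Proposition 4 concerns one variable, whereas the $f_\delta$ act on vectors. We therefore eliminate the decision states one at a time. This follows the elimination of [Bekić, 1984] and the splitting of a state in [Gimbert and Zielonka, 2005]. The new task is to bound how often the choice at the eliminated state must change.

For the induction, a *system* assigns to each state a nonempty set of at most $m$ forms. Decision states, rules, $f_\delta$ and $F$ are defined as before. Fix a system, a decision state $s$ and a vector $x\le F(x)$. We use two kinds of systems with one decision state fewer:

- $F_g$ keeps only the form $g$ at $s$;
- $F_\circ$ *freezes* $s$, by replacing its forms with the projection on coordinate $s$.

Let $x[y]$ be $x$ with coordinate $s$ replaced by $y$. For $y\ge x_s$ we have $x[y]\le F_\circ(x[y])$. Hence
$$X_k(y)=F_\circ^k(x[y])$$
is non-decreasing in $k$ and in $y\ge x_s$. Its coordinate $s$ equals $y$.

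**Proposition 6** *(a) Fix $t$, and put $y_0=x_s$ and $y_{i+1}=F(X_t(y_i))_s$. Then $(y_i)$ is non-decreasing and $F^t(x)\le X_t(y_t)$.*

*(b) Let $x\le u\le F_g(u)$. Call $y$ attainable if $y\le F_g^\tau(u)_s$ for some $\tau$. If $y\ge x_s$ is attainable, then for every $k$, some iterate $F_g^\tau(u)$ dominates $X_k(y)$, and $g(X_k(y))$ is attainable.*

**Proof.** (a) We have $y_1\ge F(x)_s\ge y_0$, so $(y_i)$ is non-decreasing by monotonicity. We show that $F^i(x)\le X_i(y_i)$ for $i\le t$. This is clear for $i=0$. If it holds for $i<t$, then $F^{i+1}(x)\le F(X_i(y_i))$. Coordinate $s$ of the right side is at most $y_{i+1}$. Its other coordinates are those of $X_{i+1}(y_i)$, which lies below $X_{i+1}(y_{i+1})$.

(b) The iterates $u^\tau=F_g^\tau(u)$ are non-decreasing. Choose $\tau$ with $u^\tau\ge x[y]$. Then $u^{\tau+k}\ge X_k(y)$ by induction on $k$: coordinate $s$ stays at least $y$, and $F_g$ agrees with $F_\circ$ on the other coordinates. Finally, $u^{\tau+k+1}_s\ge g(X_k(y))$. ■

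A *scheme* is a list of rules $\sigma=(\delta_1,\dots,\delta_L)$. It *lifts $x$ to $z$* if there is a threshold $K$ such that
$$f_{\delta_1}^{k_1}\circ\dots\circ f_{\delta_L}^{k_L}(x)\ge z\qquad\text{for all }k_1,\dots,k_L\ge K.$$
If $\sigma'$ lifts $x$ to $z'$ and $\sigma$ lifts $z'$ to $z$, then the concatenation $\sigma\sigma'$ lifts $x$ to $z$. A scheme can also be lengthened by repeating its last rule. Define
$$L_0=1,\qquad L_{\nu+1}=\big(1+m^{1+\nu L_\nu}\big)L_\nu .$$

**Proposition 7** *In a system with $\nu$ decision states, let $x\le F(x)$ and $t\ge0$. Then some scheme of length $L_\nu$ lifts $x$ to $F^t(x)$.*

**Proof.** For $\nu=0$ there is a single rule, and $F^k(x)\ge F^t(x)$ for $k\ge t$. Assume the result for $\nu$, and consider a system with $\nu+1$ decision states. Choose one of them, $s$, and take $y_0,\dots,y_t$ from Proposition 6(a).

*Step 1: a set of loops whose size does not depend on $t$.* For each $i<t$, the induction hypothesis gives a scheme $\sigma_i$ of the frozen system, of length $L_\nu$, that lifts $x[y_i]$ to $X_t(y_i)$. Let $K$ be a common threshold for these $t$ liftings.

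For each form $g$ at $s$ and each scheme $\sigma=(\delta_1,\dots,\delta_{L_\nu})$ of the frozen system, put
$$h_{g,\sigma}(y)=g\big(f_{\delta_1}^K\circ\dots\circ f_{\delta_{L_\nu}}^K(x[y])\big).$$
These are loops by Proposition 1, and there are at most $m^{1+\nu L_\nu}$ of them. If $g_i$ attains the maximum defining $y_{i+1}$, then $y_{i+1}\le h_{g_i,\sigma_i}(y_i)$. So some composition of these loops sends $x_s$ to at least $y_t$. Also, with $N=\max(t,KL_\nu)$,
$$h_{g,\sigma}(y)\le g(X_N(y))\qquad\text{for all }y\ge x_s.\tag{2}$$

*Step 2: grouping the loops.* Apply Proposition 5 to this composition, and run through the resulting blocks starting from $x_s$. Delete a block $h^k$ if the current value $w$ satisfies $h(w)\le w$. Since then $h^k(w)\le w$, the final value does not decrease. We obtain $q\le m^{1+\nu L_\nu}$ and a chain
$$w_0=x_s,\qquad w_j=h_j^{k_j}(w_{j-1}),\qquad h_j(w_{j-1})>w_{j-1},\qquad w_q\ge y_t .\tag{3}$$

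*Step 3: realizing each block with the choice at $s$ fixed.* Put $Z_j=X_N(w_j)$. Since $x\le F(x)$, some form $g$ at $s$ satisfies $x\le F_g(x)$. By Proposition 6(b), an iterate of $F_g$ from $x$ dominates $Z_0$. By the induction hypothesis for $F_g$, a scheme of length $L_\nu$ lifts $x$ to $Z_0$.

Now let $1\le j\le q$ and write $h_j=h_{g,\sigma}$. By (2) and (3),
$$g(Z_{j-1})\ge h_j(w_{j-1})>w_{j-1}=(Z_{j-1})_s .$$
On the other coordinates $F_g$ agrees with $F_\circ$, and $Z_{j-1}\le F_\circ(Z_{j-1})$. Hence $x\le Z_{j-1}\le F_g(Z_{j-1})$.

Apply Proposition 6(b) with $u=Z_{j-1}$. The value $w_{j-1}$ is attainable. By (2), so are all its iterates under $h_j$, which are at least $x_s$. In particular $w_j$ is attainable, so an iterate of $F_g$ from $Z_{j-1}$ dominates $Z_j$. By the induction hypothesis, a scheme of length $L_\nu$ lifts $Z_{j-1}$ to $Z_j$.

All schemes in Step 3 consist of rules of the original system. Their concatenation has length $(q+1)L_\nu\le L_{\nu+1}$. It lifts $x$ to $Z_q\ge X_t(y_t)\ge F^t(x)$. ■

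**Theorem 1** *Consider a positive AMDP with $\nu$ decision states over a totally ordered commutative structure, and let $L=L_\nu$. There is one scheme $(\delta_1,\dots,\delta_L)$ that lifts $b$ to $x^t$ for every $t$. Consequently, if some policy secures $z$, then for all large $k$ so does the policy*
$$(\underbrace{\delta_1,\dots,\delta_1}_{k},\ \dots,\ \underbrace{\delta_{L-1},\dots,\delta_{L-1}}_{k},\ \delta_L,\delta_L,\dots).$$

**Proof.** Proposition 7 gives a scheme of length $L$ for each $t$. There are finitely many such schemes, so one of them serves for infinitely many $t$. Since $(x^t)$ is non-decreasing, it serves for all $t$. A secured vector lies below some $x^t$, and the second claim follows from the definition of lifting. ■

For one decision state the bound is $m+1$, while Example 1 needs $m$ phases.

Theorem 1 also yields a finite procedure. An *ideal* is a nonempty subset of $V^n$ that is closed downward and under $\oplus$. We write ${\downarrow}u=\{z:z\le u\}$ and call such an ideal *principal*. In a positive AMDP, the secured vectors form the ideal $\mathcal J=\bigcup_t{\downarrow}x^t$, by Proposition 2.

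Let $\delta^*(\mathcal I)$ be the least ideal that contains $\mathcal I$ and is stable under $f_\delta$. This *single-rule evaluation* plays the role of the star in a path algebra.

> ALGEBRAIC PHASE ALGORITHM
> 1. $\mathcal I\leftarrow{\downarrow}b$
> 2. **for** $\ell=1$ **to** $L_\nu$ **do**
> 3. &emsp;**for** $\delta\in\Delta$ **do** $\mathcal I\leftarrow\delta^*(\mathcal I)$
> 4. **return** $\mathcal I$

We say that the Jacobi algorithm *stops* if $x^{t+1}=x^t$ for some $t$.

**Corollary 1** *Fix a totally ordered commutative structure.*

*(a) On every positive AMDP, the phase algorithm returns $\mathcal J$ after at most $m^\nu L_\nu$ evaluations.*

*(b) The Jacobi algorithm stops on all positive AMDPs if and only if it stops on all positive AMDPs with one action per state. Terminal rewards are arbitrary on both sides.*

**Proof.** (a) The ideal $\mathcal J$ contains $b$ and is stable under every $f_\delta$, so $\mathcal I\subseteq\mathcal J$ throughout. Take the scheme of Theorem 1. After round $\ell$, the ideal $\mathcal I$ contains $f^k_{\delta_{L-\ell+1}}\circ\dots\circ f^k_{\delta_L}(b)$ for all $k$. At the end it contains every $x^t$.

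(b) Only sufficiency needs proof. The ideal $\delta^*({\downarrow}u)$ is generated by the sequence $u^0=u$, $u^{k+1}=u^k\oplus f_\delta(u^k)$. Once a coordinate $s$ has strictly increased, monotonicity gives $u^{k+1}_s=f_\delta(u^k)_s$ at all later steps. Make absorbing the states whose coordinates never increase. From some index on, $(u^k)$ is then the Jacobi sequence of a positive AMDP with one action per state, so it becomes constant.

Thus each $\delta^*$ preserves principal ideals. By (a), $\mathcal J$ is principal, so $(x^t)$ becomes constant. ■

It remains to ask when one phase is enough. We now drop commutativity and the total order on $V$. Let $U\subseteq V$ be a totally ordered subset that contains $\mathbf 1_V$ and is closed under $\otimes$ and normalized expectations. An AMDP is *over $U$* if its rewards and terminal rewards lie in $U$. A loop is *over $U$* if its $r_i$ and $c_j$ do. Consider the condition:

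($C_6$) For every loop $h$ over $U$ and all $w,u\in U$ with $w\le h(w)$: if $h^k(w)\le u$ for all $k\ge0$, then $h(u)\le u$.

**Theorem 2** *Every increasing AMDP over $U$ has an optimal stationary policy if and only if ($C_6$) holds.*

**Proof.** Assume ($C_6$). All values lie in $U$, and Proposition 6 does not use commutativity, so it remains available. We argue by induction on $\nu$, the case $\nu=0$ being clear.

Fix a decision state $s$ and take $x=b$. For each form $g$ at $s$ we have $b\le F_g(b)$. Let $I_g\subseteq U$ be the set of values attainable from $b$ under $F_g$. These sets are initial segments of a chain, so one of them, say $I_g$, contains all the others.

Fix $t$. We show by induction that all the $y_i$ of Proposition 6(a) lie in $I_g$. This holds for $y_0$. Suppose $y_i\in I_g$. Choose maximizing forms throughout the computation of $X_t(y_i)$, and a form $g'$ at $s$ that attains $y_{i+1}$. Their composition is a loop $h$ over $U$ such that
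$$h(y_i)=y_{i+1},\qquad h(y)\le g'(X_t(y))\quad\text{for } y\in U,\ y\ge b_s .$$
Moreover $h(b_s)\ge b_s$, because the AMDP is increasing. By Proposition 6(b), every $h^k(b_s)$ lies in $I_{g'}$. There are two cases.

- If $y_i\in I_{g'}$, Proposition 6(b) gives $y_{i+1}\in I_{g'}\subseteq I_g$.
- Otherwise $y_i$ dominates every $h^k(b_s)$. Then ($C_6$) gives $y_{i+1}\le y_i$, so again $y_{i+1}\in I_g$.

By Proposition 6, every $x^t$ now lies below an iterate of $F_g$ from $b$. An optimal stationary policy for the restricted AMDP is therefore optimal for the original one.

Conversely, let $h,w,u$ violate ($C_6$). Build an AMDP with the following states:

- a state $s$ with terminal reward $w$;
- for each $i\in I$, a state with terminal reward $r_i\otimes w$ that earns $r_i$ and returns to $s$;
- absorbing states with terminal rewards $c_j$ ($j\in J$), and one more with terminal reward $u$.

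State $s$ has two actions of reward $\mathbf 1_V$. The first moves to the states indexed by $I\cup J$, with the plausibilities of $h$. The second moves to the state worth $u$. This AMDP is increasing.

Under the first stationary policy, the values at $s$ are iterates $h^k(w)\le u$. Under the second they are at most $u$ as well. But $x^3_s\ge h(u)>u$, and some policy secures $x^3$ by Proposition 2. So neither stationary policy is optimal. ■

## 5 Examples

We first apply the results to particular models, and then test the assumptions of Theorem 1.

• *Real additive rewards.* Let $U=\mathbb R$ and $\otimes=+$, with any generalized expectation that keeps real values real. By ($C_4$) and monotonicity, a loop satisfies $h(u)\le h(y)+u-y$ for $y\le u$. If $h(u)>u$, each application of $h$ below $u$ therefore adds at least $h(u)-u$, and the iterates exceed $u$. So ($C_6$) holds. Stationary optimality with nonnegative real rewards thus does not depend on uncertainty being probabilistic.

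• *Binary possibilistic utility.* Let $U$ be the scale of [Giang and Shenoy, 2001], with the operations of [Perny et al., 2005]. Its elements are pairs, ordered increasingly in the first coordinate and decreasingly in the second. A loop acts on coordinate $i$ by $y_i\mapsto\alpha_i\vee(\beta_i\wedge y_i)$. If $h(w)\le u$, then $\alpha_1\le u_1$ and $\alpha_2\vee\beta_2\ge u_2$, whence $h(u)\le u$. So ($C_6$) holds here too.

• *MDPs over ordered fields.* Take additive rewards, terminal rewards and probabilities in an ordered field, with the usual expectation. Call $\alpha\in[0,1]$ *fast* if $\alpha\le1-1/k$ for some integer $k\ge1$, and *slow* otherwise. For fast elements, write $\alpha\lesssim\beta$ if $\alpha^k\le\beta$ for some $k$. This is a total preorder. Let $d$ be the number of its classes that contain a nonzero infinitesimal transition probability.

**Proposition 8** *For positive MDPs over an ordered field, Theorem 1 holds with $L=(d+4)^\nu$.*

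**Proof.** It suffices to shorten the chain (3) to $q\le d+3$ blocks, using the same loops. Step 3 then multiplies the length by at most $d+4$ for each decision state.

Each loop is affine, and its slope $\alpha\in[0,1]$ is a finite sum of products of transition probabilities. Suppose $\alpha$ is a nonzero infinitesimal, and let $p$ be the smallest factor of the largest product. Then $p^D\le\alpha\le Dp$ for some integer $D$, so $p$ is infinitesimal and in the class of $\alpha$. Every other fast slope is $0$ or is in the class of $1/2$. Fast slopes thus fall into at most $d+2$ classes.

Take a shortest chain (3). Consider consecutive blocks $w'=h^i(w)$ and $w''=\tilde h^j(w')$, with slopes $\beta$ and $\alpha$ respectively. No power of $h$ or $\tilde h$ sends $w$ to at least $w''$, since the chain could then be shortened.

Suppose that $\beta$ is slow, and put $e=h(w)-w>0$. Then $ke/2\le h^k(w)-w\le ke$ for all $k$. The increment $\tilde h(y)-y$ is non-increasing in $y$. If it is at least $e$ at $w'$, then $\tilde h^i(w)\ge w'$, so $\tilde h^{i+j}(w)\ge w''$. Otherwise $w''\le w+(i+j)e\le h^{2(i+j)}(w)$. Both cases are excluded, so $\beta$ is fast.

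Suppose next that $\alpha$ is fast and $\alpha\lesssim\beta$. Let $z\ge w'$ and $\tilde z\ge w''$ be the fixed points of $h$ and $\tilde h$. If $2(\tilde z-w')\le z-w'$, then $h^k(w')\ge\tilde z$ once $\beta^k\le1/2$. Otherwise
$$2(\tilde z-w')>z-w'\ge\beta^i(w'-w).$$
Choosing $k$ with $\alpha^k\le\beta^i/4$ then gives $\alpha^k(\tilde z-w)\le\tilde z-w'$, that is, $\tilde h^k(w)\ge w'$. Again both cases are excluded.

So only the last slope can be slow, and the classes of the fast slopes strictly increase. Hence $q\le d+3$. ■

This gives $5^\nu$ phases for Laurent series in one infinitesimal, as in the order-of-magnitude approach of [Bonet and Pearl, 2002]. It gives $4^\nu$ phases for lexicographic rewards in $\mathbb R^k$ with real probabilities, whatever $k$ and $m$.

• *A lower bound.* Example 1 is a totally ordered commutative AMDP. Take $V=\mathbb Z^m\cup\{\pm\infty\}$ with $-\infty$ absorbing, Boolean $P$, $\boxplus=\min$ and $\mathbf 0_P\boxtimes x=+\infty$.

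Now take that example with $M=\nu(m-1)+1$ actions, and spread them over a row of $\nu$ states beginning with $s$, all with terminal reward $0$. Each state but the last receives $m-1$ of the actions and a free move to the next state. The last receives $m$ actions. To obtain $c_M$, the history that is never absorbed must use all $M$ actions. Within one phase it uses at most two of them: one before it first visits $s$, and one afterwards. At least $M/2$ phases are therefore needed.

• *The total order cannot be dropped.* Take two criteria under Pareto dominance, with $b=0$. One state has two actions, with rewards $(1,0)$ and $(0,1)$. Both lead to an absorbing state with probability $2/3$ and stay otherwise. Since $\sum_{i>j}3^{-i}<3^{-j}$, a policy that secures the value of a $t$-step policy must begin with the same $t$ actions. Securing the value of the alternating $t$-step policy thus requires $t$ phases.

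• *Commutativity cannot be dropped.* Consider the increasing bijections of $\mathbb R$
$$\theta_1(\lambda)=\lambda+\tfrac12\operatorname{dist}(\lambda,2\mathbb Z),\qquad\theta_2(\lambda)=\lambda+\tfrac12\operatorname{dist}(\lambda,2\mathbb Z+1).$$
Let $W$ be the free abelian group on symbols $e_\lambda$ ($\lambda\in\mathbb R$), ordered by the sign of the coefficient of largest index. The free group on $\gamma_1,\gamma_2$ has a bi-invariant total order [Neumann, 1949], and we may assume $\gamma_i>1$. Let it act on $W$ by $\gamma_ie_\lambda\gamma_i^{-1}=e_{\theta_i(\lambda)}$. The action preserves the order of $W$. Hence the semidirect product $\Gamma$, ordered first by its free component, is a totally ordered group.

Put $V=\Gamma\cup\{\mathbf 0_V\}$ and $P=\{p\in V:p\le1\}$. Let $\oplus$, $\oplus_P$ and $\boxplus$ be $\max$, let $\otimes$ be the group product, and put $p\otimes_Pq=qp$ and $p\boxtimes x=xp$. Conditions ($C_1$)–($C_5$) follow from associativity and distributivity.

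Take one decision state, with terminal reward $e_0$. Action $i$ earns $\gamma_i$ and stays with plausibility $\gamma_i^{-1}$. With plausibility $1$ it moves to an absorbing state worth $\mathbf 0_V$. Its update sends $e_\lambda$ to $e_{\theta_i(\lambda)}$, so the AMDP is increasing.

Each Jacobi step raises $\lambda$ by at least $1/4$. A whole phase raises it by less than $2$, because $\theta_i$ fixes every second integer. No bounded number of phases suffices.

## 6 Conclusion

The finite-horizon theorem for AMDPs extends to positive and negative processes without any topology, and Example 2 shows that it does not extend to all processes. On totally ordered commutative scales, policies with a bounded number of phases play the role that stationary policies play in the classical positive theory.

Our general bound is a tower of exponentials in the number of decision states, so the phase algorithm is finite but not efficient. The bound is singly exponential over ordered fields, and our lower bound is only of order $\nu m$. Whether polynomially many phases always suffice remains open.
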